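\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ud}{\,\mathrm{d}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}

\title[A short proof of mask recovery from white noise]{A short proof of the recovery of binary time-frequency masks from white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Romero and Speckbacher showed that a compact time-frequency mask whose measure dominates its perimeter can be recovered with high probability, up to a fixed neighborhood of its boundary, from logarithmically many observations of filtered Gaussian white noise. We give a short and elementary proof, for the same estimator and arbitrary normalized Schwartz windows. The reproducing formula, applied to both variables of the sample covariance, reduces uniform concentration on the whole time-frequency plane to a scalar Chernoff bound. No spectral theory, Hanson--Wright inequality or covering argument is used. The proof applies to every compact mask of positive measure. Under the original perimeter assumption, it also yields the known bounds on the measure of the error.
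\end{abstract}

\maketitle

\section{Introduction}
A binary time-frequency filter keeps the components of a signal that lie in a given region of the time-frequency plane and discards the others. To describe it, let
\[
\pi(z)f(t)=e^{2\pi i\xi\cdot t}f(t-x),\qquad z=(x,\xi)\in\R^d\times\R^d,
\]
and fix a Schwartz \emph{window} $g$ with $\|g\|_2=1$. The \emph{short-time Fourier transform} (STFT) of a signal $f$ is $V_gf(z)=\langle f,\pi(z)g\rangle$, and the filter with compact \emph{mask} $\Omega\subset\R^{2d}$ is Daubechies' localization operator \cite{Da}
\begin{equation}\label{eq_H}
H_\Omega f=\int_\Omega V_gf(w)\,\pi(w)g\ud w.
\end{equation}

White noise spreads its energy evenly over the time-frequency plane, so the spectrogram of filtered noise ought to display the mask. Romero and Speckbacher \cite{RS} turned this expectation into a theorem: if $\Omega$ is large compared with its perimeter, a level set of the average of a few such spectrograms agrees with $\Omega$ away from $\partial\Omega$, with high probability. Their estimator uses neither $g$ nor the noise level.

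The difficulty is that the estimator must be correct at all points of an unbounded set at once, while its threshold is itself random. In this note we settle both matters with one concentration estimate in the supremum norm, which follows directly from the reproducing formula and Markov's inequality.

\section{Results}
\subsection{Recovery of a compact mask}
\subsubsection*{Setup}
Throughout, $g,\varphi\in\Sc(\R^d)$ satisfy $\|g\|_2=\|\varphi\|_2=1$. The \emph{model window} $g$ defines the filter \eqref{eq_H}, and the \emph{reconstruction window} $\varphi$ is chosen by the observer.

\subsubsection*{Data}
The observations are $H_\Omega\No_1,\dots,H_\Omega\No_K$, where the $\No_k$ are independent copies of complex Gaussian white noise with variance $\sigma^2>0$; see Section~\ref{sec_noise}.

\subsubsection*{The estimator}
As in \cite{RS}, the average spectrogram and the estimated mask are
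\begin{equation}\label{eq_est}
\rho(z):=\frac1K\sum_{k=1}^K|V_\varphi(H_\Omega\No_k)(z)|^2,\qquad
\widehat\Omega:=\Big\{z\in\R^{2d}:\rho(z)\ge\tfrac14\|\rho\|_\infty\Big\}.
\end{equation}

\subsubsection*{Performance guarantees}
We write $\triangle$ for the symmetric difference and $E^r=\{z:\operatorname{dist}(z,E)<r\}$.

\begin{theorem}[Recovery away from the boundary]\label{th_main}
Let $g,\varphi\in\Sc(\R^d)$ with $\|g\|_2=\|\varphi\|_2=1$. There are constants $c>0$ and $r\ge1$, depending only on $g$ and $\varphi$, and $C>0$, depending only on $\varphi$, with the following property. For every compact $\Omega\subset\R^{2d}$ with $|\Omega|>0$, every $\sigma>0$ and every $K\ge1$, the estimator \eqref{eq_est} satisfies
\[
\Omega\triangle\widehat\Omega\subseteq[\partial\Omega]^r
\]
with probability at least $1-c\,|\Omega^1|\,e^{-CK}$.
\end{theorem}

Some comments on the statement are in order.

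\noindent$\bullet$ Since $|\Omega^1|\le|\Omega^r|$, Theorem~\ref{th_main} contains the main result \cite[Theorem~2.1]{RS}. That result also assumes $K\ge4$ and the \emph{largeness condition}
\begin{equation}\label{eq_large}
|\Omega|\ge\max\{2,\,8M_g|\partial\Omega|\},\qquad M_g:=\int_{\R^{2d}}|V_gg(z)|^2|z|\ud z,
\end{equation}
where $|\partial\Omega|$ is the $(2d-1)$-dimensional Hausdorff measure of $\partial\Omega$.

\noindent$\bullet$ The assumption $|\Omega|>0$ is necessary, because a null mask gives $\rho\equiv0$ and $\widehat\Omega=\R^{2d}$.

\noindent$\bullet$ The proof gives $C=2^{-13}\|V_\varphi\varphi\|_1^{-4}$, so the exponential rate is known to the observer.

The two companion results \cite[Theorems~2.2 and~2.3]{RS} follow with little extra work. They do use \eqref{eq_large}.

\begin{theorem}\label{th_measure}
In the setting of Theorem~\ref{th_main}, assume also \eqref{eq_large}. Then, with the same probability,
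\[
|\Omega\triangle\widehat\Omega|\le C_1|\partial\Omega|,
\]
where $C_1$ depends only on $g$ and $\varphi$.
\end{theorem}

\begin{theorem}\label{th_mean}
In the setting of Theorem~\ref{th_main}, assume also \eqref{eq_large} and $K\ge\max\{4,\,4C^{-1}\log|\Omega^1|\}$. Then
\[
\E\big\{|\Omega\triangle\widehat\Omega|\big\}\le C_2|\partial\Omega|,
\]
where $C_2$ depends only on $g$ and $\varphi$.
\end{theorem}

\subsection{Related literature and technical overview}
The only earlier proof of the recovery theorem that we know of is the one in \cite{RS}. Halvdansson \cite{Ha} follows its strategy to obtain $L^1$ estimates for smooth non-binary masks. We keep the general plan of \cite{RS}: compare $\rho$ with its mean, and compare the mean with $\chi_\Omega$ through the convolution $\chi_\Omega*|V_\varphi g|^2$. The use of the reproducing formula to pass from integrals to suprema also comes from that paper.

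In \cite{RS}, pointwise concentration is obtained by truncating the eigenexpansion of $H_\Omega$ and applying the Hanson--Wright inequality. The reproducing formula is combined with Cauchy--Schwarz to bound $\rho$, and its local oscillation, by local averages of $\rho$. Moment estimates and Besicovitch coverings then give uniform conclusions, with separate arguments for the interior of $\Omega$, for its exterior, and for an upper bound on $\|\rho\|_\infty$. A lower bound on $\|\rho\|_\infty$ uses, in addition, double orthogonality, an eigenvalue estimate based on \eqref{eq_large}, and a bound for the incomplete gamma function.

Two observations replace these steps. First, if Cauchy--Schwarz is not applied, the reproducing formula is an exact identity between $\rho-\E\{\rho\}$ and the error of the sample covariance at \emph{pairs} of points. Cutting that error at a fixed height bounds $\|\rho-\E\{\rho\}\|_\infty$ by a small constant plus one random integral with exponentially small mean (Proposition~\ref{prop_unif}). This is a continuous counterpart of a known idea in dimension reduction: a map that nearly preserves the inner products within a set nearly preserves norms on its convex hull. See \cite[Section~3.1]{IR} for an argument by polarization, and \cite{NN} for sharper convex hull estimates by chaining.

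Second, since the estimator is invariant under scaling, the size of $\E\{\rho\}$ is irrelevant, and only its decay \emph{relative to its own maximum} matters. That decay holds for every mask (Lemma~\ref{lem_profile}), which is why \eqref{eq_large} disappears. The lemma adapts the familiar comparison between Berezin transforms and local averages in the theory of Carleson measures \cite{Zh}, and uses a local maximal function as in \cite{FG}.

\subsection{Organization}
Sections~\ref{sec_pre} and~\ref{sec_tf} collect standard facts on Gaussian variables and on the STFT. Section~\ref{sec_proofs} contains the proofs. Perimeters are used only in Sections~\ref{sec_measure} and~\ref{sec_mean}, after Theorem~\ref{th_main} has been proved.

\section{Preliminaries}\label{sec_pre}
\subsection{Notation}
Open balls are denoted by $B_r(z)$, indicator functions by $\chi_E$, and $x_+=\max\{x,0\}$. The pairing $\langle\cdot,\cdot\rangle$ is conjugate-linear in its second argument. Unmarked integrals are over $\R^{2d}$. The constants implicit in $\lesssim$ depend only on $g$ and $\varphi$.

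\subsection{Complex Gaussian vectors and white noise}\label{sec_noise}
A complex Gaussian variable is a scalar multiple of a variable with density $\pi^{-1}e^{-|\zeta|^2}$ on $\C$. A vector is complex Gaussian if all complex linear combinations of its entries are. Complex white noise with variance $\sigma^2$ is a random tempered distribution $\No$ such that $\langle\No,f\rangle$ is complex Gaussian with variance $\sigma^2\|f\|_2^2$ for each $f\in\Sc(\R^d)$.

Let $\gamma$ denote the average of $K$ independent exponential variables of mean one. If $X_1,\dots,X_K$ are independent complex Gaussians of variance $a^2$, then $\frac1K\sum_k|X_k|^2$ has the law of $a^2\gamma$. Moreover,
\begin{equation}\label{eq_mgf}
\E\big\{e^{\lambda K(\gamma-1)}\big\}=\Big(\frac{e^{-\lambda}}{1-\lambda}\Big)^K=\exp\Big(K\sum_{n\ge2}\frac{\lambda^n}{n}\Big)\le e^{\lambda^2K},\qquad|\lambda|\le\tfrac12.
\end{equation}

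\subsection{Concentration of a sample covariance}
The following form of Chernoff's bound is the only concentration inequality that we need.

\begin{lemma}\label{lem_scalar}
Let $(X_k,Y_k)$, $k=1,\dots,K$, be independent copies of a complex Gaussian vector $(X,Y)$ whose entries have standard deviations $a,b\in[0,1]$. Then $Z:=\frac1K\sum_kX_k\overline{Y_k}-\E\{X\overline Y\}$ satisfies
\[
\E\big\{(|Z|-t)_+\big\}\le\frac{16\,ab}{t}\,e^{-t^2K/16},\qquad0<t\le1.
\]
\end{lemma}

\begin{proof}
If $ab=0$, then $Z=0$ almost surely. Otherwise $(|Z|-t)_+\le ab\,\big(\tfrac{|Z|}{ab}-t\big)_+$, so we may assume $a=b=1$. The polarization identity $X\overline Y=\frac14\sum_{j=0}^3i^j|X+i^jY|^2$ gives
\[
Z=2\sum_{j=0}^3i^j\beta_j(\gamma_j-1),\qquad\beta_j:=\tfrac18\E\big\{|X+i^jY|^2\big\},
\]
where each $\gamma_j$ has the law of $\gamma$, and terms with $\beta_j=0$ are omitted. The weights $\beta_j$ sum to $1$. Hence convexity and \eqref{eq_mgf}, with $\lambda=\pm t/4$, yield
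\[
\E\big\{e^{tK|Z|/8}\big\}\le\E\big\{e^{tK|\gamma-1|/4}\big\}\le2e^{t^2K/16}.
\]
To conclude, apply $x_+\le u^{-1}e^{ux}$ with $x=|Z|-t$ and $u=tK/8\ge t/8$.
\end{proof}

\section{Time-frequency filters and the reproducing formula}\label{sec_tf}
\subsection{Basic properties of the STFT}
We use the following textbook facts \cite[Chapters~3 and~11]{Gr}. The maps $V_g,V_\varphi:L^2(\R^d)\to L^2(\R^{2d})$ are isometries. In particular, $H_\Omega=V_g^*\chi_\Omega V_g$ has norm at most $1$. For $f\in L^2(\R^d)$, the function $V_\varphi f$ is continuous and vanishes at infinity, and it is a Schwartz function if $f$ is. The isometry property, applied to $\langle f,\pi(z)\varphi\rangle$, is the \emph{reproducing formula}
\begin{equation}\label{eq_rep}
V_\varphi f(z)=\int V_\varphi f(w)R(z,w)\ud w,\qquad R(z,w):=\langle\pi(w)\varphi,\pi(z)\varphi\rangle.
\end{equation}
Since $|R(z,w)|=|V_\varphi\varphi(z-w)|$, we have
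\begin{equation}\label{eq_R}
|R(z,w)|\le1,\qquad\int|R(z,w)|\ud w=\|V_\varphi\varphi\|_1=:A,
\end{equation}
and $1=\|V_\varphi\varphi\|_2^2\le A<\infty$.

\subsection{Filtered noise}
The map $w\mapsto\pi(w)g$ is continuous into $\Sc(\R^d)$ and $\Omega$ is compact. Thus, for every tempered distribution $f$, the integral \eqref{eq_H} converges in $\Sc(\R^d)$ and commutes with continuous functionals. It follows that $H_\Omega\No_k\in\Sc(\R^d)$ and
\[
F_k(z):=V_\varphi(H_\Omega\No_k)(z)=\langle\No_k,H_\Omega\pi(z)\varphi\rangle.
\]
Hence $F_1,\dots,F_K$ are independent copies of a complex Gaussian field, with
\begin{equation}\label{eq_var}
\E\{|F_k(z)|^2\}=\sigma^2\|H_\Omega\pi(z)\varphi\|_2^2.
\end{equation}
Their sample paths are continuous, so the fields are jointly measurable.

\section{Proof of the main results}\label{sec_proofs}
In this section $\Omega$ is compact and $|\Omega|>0$.

\subsection{Proof strategy}
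We introduce the normalized standard deviation
\[
s(z):=\frac1m\|H_\Omega\pi(z)\varphi\|_2,\qquad m:=\sup_{z\in\R^{2d}}\|H_\Omega\pi(z)\varphi\|_2\le1.
\]
Lemma~\ref{lem_profile} shows that $m>0$, so that $\sup s=1$. Multiplying all the $\No_k$ by one positive constant does not change $\widehat\Omega$. \emph{We therefore assume that $\sigma=1/m$.} By \eqref{eq_var}, $F_k(z)$ then has standard deviation $s(z)\le1$, and $\E\{\rho\}=s^2$.

There are two steps: $s$ is close to $\chi_\Omega$ away from $\partial\Omega$, and $\rho$ is uniformly close to $s^2$ with high probability.

\subsection{The deterministic estimate}
Let $G:=|V_\varphi g|$. This function is continuous and rapidly decaying, and $\int G^2=1$.

\begin{lemma}\label{lem_profile}
We have $m>0$, and there is a non-negative $\Psi\in L^1(\R^{2d})$, depending only on $g$ and $\varphi$, such that
\[
\chi_\Omega*G^2\le s\le\chi_{\Omega^1}*\Psi.
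\]
In particular, $\|s\|_1\le\|\Psi\|_1|\Omega^1|$.
\end{lemma}

\begin{proof}
As $|\langle\pi(w)g,\pi(z)\varphi\rangle|=G(z-w)$, the definition \eqref{eq_H} gives
\begin{equation}\label{eq_sandwich}
\chi_\Omega*G^2(z)=\langle H_\Omega\pi(z)\varphi,\pi(z)\varphi\rangle\le\|H_\Omega\pi(z)\varphi\|_2\le\chi_\Omega*G(z).
\end{equation}
Choose $\kappa>0$, a point $w_0$ and a ball $B=B_\delta(0)$, $0<\delta\le1$, such that $G^2\ge\kappa$ on $w_0+B$. Then
\begin{equation}\label{eq_density}
\kappa\,(\chi_\Omega*\chi_B)(z)\le\chi_\Omega*G^2(z+w_0)\le m,\qquad z\in\R^{2d}.
\end{equation}
The left-hand side has integral $\kappa|\Omega||B|>0$, so $m>0$. The lower bound for $s$ now follows from \eqref{eq_sandwich} and $m\le1$.

The function $G^\#(z):=\sup_{u\in B}G(z+u)$ is integrable. Averaging $G(z)\le G^\#(z-u)$ over $u\in B$ gives $G\le|B|^{-1}\chi_B*G^\#$. Since $\chi_\Omega*\chi_B$ vanishes outside $\Omega^1$, \eqref{eq_sandwich} and \eqref{eq_density} imply
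\[
s\le\frac{(\chi_\Omega*\chi_B)*G^\#}{m|B|}\le\chi_{\Omega^1}*\Psi,\qquad\Psi:=\frac{G^\#}{\kappa|B|}.\qedhere
\]
\end{proof}

\subsection{Uniform error estimate}

\begin{prop}\label{prop_unif}
Let $\sigma=1/m$ and $0<\varepsilon\le1$. Then
\[
\P\big(\|\rho-s^2\|_\infty>\varepsilon\big)\le\frac{8A}{\varepsilon}\,\|s\|_1\exp\Big(-\frac{\varepsilon^2K}{128A^4}\Big).
\]
\end{prop}

\begin{proof}
Consider the error of the sample covariance,
\[
U(v,w):=\frac1K\sum_{k=1}^KF_k(v)\overline{F_k(w)}-\E\big\{F_1(v)\overline{F_1(w)}\big\}.
\]
By \eqref{eq_rep},
\[
|F_k(z)|^2=\iint F_k(v)\overline{F_k(w)}\,R(z,v)\overline{R(z,w)}\ud v\ud w.
\]
We average over $k$ and subtract the expectation. Fubini's theorem applies because $\E\{|F_k(v)F_k(w)|\}\le1$. Thus, for all $z$,
\[
\rho(z)-s(z)^2=\iint U(v,w)\,R(z,v)\overline{R(z,w)}\ud v\ud w.
\]
Set $t=\varepsilon/(2A^2)\le1$ and insert $|U|\le t+(|U|-t)_+$. We use the integral bound in \eqref{eq_R} for the first term and the pointwise bound for the second. The result no longer depends on $z$:
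\[
\|\rho-s^2\|_\infty\le\frac\varepsilon2+W,\qquad W:=\iint\big(|U(v,w)|-t\big)_+\ud v\ud w.
\]
Lemma~\ref{lem_scalar} applies to $Z=U(v,w)$ with $a=s(v)$ and $b=s(w)$. Integrating it gives $\E\{W\}\le16\,t^{-1}\|s\|_1^2\,e^{-t^2K/16}$. By Markov's inequality, $p:=\P(\|\rho-s^2\|_\infty>\varepsilon)$ satisfies
\[
p^2\le p\le\frac2\varepsilon\,\E\{W\}\le\frac{64A^2}{\varepsilon^2}\,\|s\|_1^2\exp\Big(-\frac{\varepsilon^2K}{64A^4}\Big).
\]
The claim follows by taking square roots.
\end{proof}

\subsection{Proof of Theorem~\ref{th_main}}
Let $\mathcal{E}$ be the event $\{\|\rho-s^2\|_\infty\le1/8\}$. By Lemma~\ref{lem_profile} and Proposition~\ref{prop_unif},
\begin{equation}\label{eq_prob}
\P(\mathcal{E}^c)\le c\,|\Omega^1|\,e^{-CK},\qquad c:=64A\|\Psi\|_1,\quad C:=2^{-13}A^{-4}.
\end{equation}
Suppose that $\mathcal{E}$ occurs. Since $\sup s=1$, the threshold $\|\rho\|_\infty/4$ lies in $[\frac7{32},\frac9{32}]$. If $s(z)\ge\frac34$, then $\rho(z)\ge\frac{14}{32}$, so $z\in\widehat\Omega$. If $s(z)\le\frac14$, then $\rho(z)\le\frac6{32}$, so $z\notin\widehat\Omega$. Therefore
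\begin{equation}\label{eq_D}
\Omega\triangle\widehat\Omega\subseteq D:=\big\{z\in\R^{2d}:|s(z)-\chi_\Omega(z)|>\tfrac14\big\}\qquad\text{on }\mathcal{E}.
\end{equation}

Choose $r\ge1$ such that $\int_{|w|\ge r-1}(G^2+\Psi)\le\frac14$, and let $z\notin[\partial\Omega]^r$. The ball $B_r(z)$ is connected and misses $\partial\Omega$, so it lies in $\Omega$ or in $\Omega^c$. In the first case, Lemma~\ref{lem_profile} gives $1\ge s(z)\ge\int_{|w|<r}G^2\ge\frac34$. In the second case $\operatorname{dist}(z,\Omega^1)\ge r-1$, and the lemma gives $s(z)\le\int_{|w|\ge r-1}\Psi\le\frac14$. In both cases $z\notin D$. Hence $D\subseteq[\partial\Omega]^r$. \qed

\subsection{Proof of Theorem~\ref{th_measure}}\label{sec_measure}
We use a standard estimate for a compact set with $|\partial\Omega|<\infty$: for every non-negative $\psi\in L^1(\R^{2d})$,
\begin{equation}\label{eq_reg}
\big\|\chi_\Omega*\psi-\|\psi\|_1\chi_\Omega\big\|_1\le|\partial\Omega|\int|w|\,\psi(w)\ud w.
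\end{equation}
This is \cite[Lemma~3.2]{AGR}, combined with the fact that the total variation of $\chi_\Omega$ is at most $|\partial\Omega|$ \cite[Chapter~5]{EG}.

We first bound $m$ from below. With $\delta$ and $\kappa$ as in the proof of Lemma~\ref{lem_profile}, let $\eta=\min\{\delta,M_g\}$ and $\psi=\chi_{B_\eta(0)}/|B_\eta(0)|$. By \eqref{eq_reg} and \eqref{eq_large},
\[
\int_\Omega(1-\chi_\Omega*\psi)\le\eta\,|\partial\Omega|\le\tfrac18|\Omega|.
\]
Thus $\sup(\chi_\Omega*\psi)\ge\frac78$, and \eqref{eq_density} gives $m\ge\frac78\kappa|B_\eta(0)|$. Now \eqref{eq_sandwich} and \eqref{eq_reg} yield
\begin{align*}
\tfrac14|D|\le\|s-\chi_\Omega\|_1&\le\int_\Omega(1-\chi_\Omega*G^2)+\frac1m\int_{\Omega^c}\chi_\Omega*G\\
&\le|\partial\Omega|\int|w|\Big(G(w)^2+\frac{G(w)}m\Big)\ud w\lesssim|\partial\Omega|.
\end{align*}
The theorem follows from \eqref{eq_prob} and \eqref{eq_D}. \qed

\subsection{Proof of Theorem~\ref{th_mean}}\label{sec_mean}
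It remains to control $|\widehat\Omega|$ on $\mathcal{E}^c$. Fix $z_0$ with $s(z_0)^2\ge\frac12$. By \eqref{eq_est}, $|\widehat\Omega|\le4\|\rho\|_1/\rho(z_0)$. Each $\rho(z)$ has the law of $s(z)^2\gamma$, and for $K\ge4$,
\[
\E\{\gamma^3\}=\frac{(K+1)(K+2)}{K^2}\le2,\qquad\E\{\gamma^{-3}\}=\frac{K^3}{(K-1)(K-2)(K-3)}\le11.
\]
Hence $\E\{\rho(z_0)^{-3}\}\le88$, and Minkowski's integral inequality gives $\E\{\|\rho\|_1^3\}^{1/3}\le2\int s^2\le2\|s\|_1\lesssim|\Omega^1|$. By H\"older's inequality with three equal exponents,
\[
\E\big\{\chi_{\mathcal{E}^c}\,(|\Omega|+|\widehat\Omega|)\big\}\lesssim\P(\mathcal{E}^c)^{1/3}\,|\Omega^1|\lesssim\big(|\Omega^1|^4e^{-CK}\big)^{1/3}\le1.
\]
Together with \eqref{eq_D} and $|D|\lesssim|\partial\Omega|$, this shows that $\E\{|\Omega\triangle\widehat\Omega|\}\lesssim|\partial\Omega|+1$. Finally, $|\Omega|\ge2$ and the isoperimetric inequality \cite[Chapter~5]{EG} give $1\le|\Omega|^{1-1/(2d)}\lesssim|\partial\Omega|$. \qed

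\end{document}
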